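# Resampling-based multiple testing with envelopes and statistics learned from the same data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling-based multiple testing methods adapt to dependence, but their tuning, such as the shape of a confidence envelope, must generally be fixed in advance. Hemerik (2025) allowed one data-dependent shape under a conditional invariance assumption, and asked whether that assumption is needed. This paper shows that the entire procedure may be learned from the labelled data, by any algorithm and under any dependence between the variables. For each permutation, the algorithm is trained on the units whose labels that permutation leaves unchanged, while the test statistics use all units. If the units are independent, the resulting familywise error, false discovery exceedance and simultaneous false discovery proportion (FDP) statements hold at level $\alpha$ for every sample size. When the algorithm is consistent, learning costs no power asymptotically. In a Gaussian model, the approach attains the optimal power down to a sharp signal threshold. In that model every sample-splitting method is strictly worse, and every method that relies only on the standard invariance assumption has trivial power. Finally, we show that Hemerik's assumption cannot be dropped from his method: its FDP can then be close to 1 with probability close to 1.

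*Keywords:* Confidence envelope; False discovery exceedance; Permutation; Randomization; Selective inference; Simultaneous inference

## 1 Introduction

When many hypotheses are tested, common goals are control of the *familywise error rate* (FWER) and confidence statements on the *false discovery proportion* (FDP). Control of the *false discovery exceedance* (FDX) means that $\mathbb P(FDP>\gamma)\le\alpha$. The case $\gamma=0$ is FWER control.

Permutation methods achieve these goals in finite samples while adapting to the dependence between the variables. Examples are maxT (Westfall and Young, 1993) and the confidence envelopes of Hemerik et al. (2019) and Blanchard et al. (2020). They only require that the data for the true hypotheses are jointly invariant.

### 1.1 Open challenges

The power of these methods depends on the shape of the envelope, the test statistics, the weights and the region that is searched. Good choices depend on the unknown signal, so one would like to learn them from the data. The obstacle is that the data for the false hypotheses are not invariant. They may also be correlated with the data for the true hypotheses, so that whatever is learned from them can favour the observed labels over the permuted ones.

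Table 1 lists the usual ways around this. Hemerik (2025) lets the envelope depend on the observed numbers of rejections. He obtains *multi-resolution* FDX control: with probability $1-\alpha$, the FDP is at most $\gamma$ at the chosen threshold and at all stricter ones. His proof, like the finite-sample theory for Romano and Wolf (2007), requires invariance *conditional on the statistics of the false hypotheses*. This typically fails when true and false hypotheses are correlated.

Hemerik found no simulation setting in which the assumption mattered, and left open whether it can be removed. For an oracle version of Romano–Wolf, Delattre and Roquain (2015) report a slight numerical violation under equicorrelation.

**Table 1.** Ways of tuning a multiple testing method with finite-sample validity.

| Source of the tuning | Requirement | Examples |
|---|---|---|
| External data | A second, similar dataset | Blain et al. (2022) |
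| Data on other hypotheses | Independence between hypotheses or groups of them, or conditional invariance | Ignatiadis and Huber (2021); Hemerik (2025); Ignatiadis and Roquain (2026) |
| A training sample | Training units are discarded or conditioned on | Rubin et al. (2006) |
| Units that a permutation leaves fixed | Independent units | This paper |

### 1.2 Contributions of this paper

In a balanced two-group study, a random permutation leaves about half of the units in their own group. The data on these units, *including those for the false hypotheses*, would have been the same under the permuted labels. Anything learned from them therefore treats the observed and the permuted labels symmetrically.

Theorem 3.1, the main result, turns this into a method. It permits any learning algorithm, makes no assumption on the dependence between variables, and needs no reduction of $\alpha$. If the algorithm always gives the same answer, the method is exactly the classical one. A special case is multi-resolution FDX control with a learned envelope of arbitrary shape.

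Theorem 4.1 extends learning from half of the units to any fraction below one. Theorem 5.2 shows that the gains are out of reach for sample splitting, and for every method that is valid under invariance alone. Proposition 6.1 settles Hemerik's question by a counterexample. Proposition 6.2 shows that no repair which uses only the input of maxT and retains its rejections can improve on augmentation.

The proof of Theorem 3.1 counts pairwise comparisons. This technique is due to Barber et al. (2021): part (b) parallels their jackknife+, and part (a) with $\ell=0$ their jackknife-minmax. It has been applied to single randomization tests by Guan (2024), Zhong (2024) and Sudijono et al. (2026). Zhong compares two assignments on the units whose outcomes can be imputed under both. Here, the common units serve as a *training set*, which makes outcomes that cannot be imputed usable for multiple testing. Theorem 4.1 combines the device of Berger and Boos (1994) with an argument modelled on Mossel et al. (2006).

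Section 2 introduces the setting. Sections 3 and 4 define the methods and Section 5 studies their power. Section 6 contains the negative results and Section 7 the Discussion. Proofs are in the Appendix.

## 2 Setting and notation

There are $n$ units. Unit $u$ has a label $Z_u$ from a finite set and outcomes $Y_u=(Y_{u1},\dots,Y_{um})$, whose entries are real numbers or vectors. Hypothesis $\mathcal H_i$ concerns column $i$ of $Y$. Write $[m]=\{1,\dots,m\}$, and let $\mathcal N$ and $\mathcal F$ index the true and the false hypotheses. For $\mathcal I\subseteq[m]$, $Y_{\mathcal I}$ denotes the corresponding columns.

The label vector $Z=Z^1$ has a known distribution. We draw copies $Z^2,\dots,Z^w$, independently of each other and of the data. Throughout, $\alpha\in(0,1)$, $w\ge1/\alpha$, and all maps are measurable.

### 2.1 Invariance assumption

**Assumption 2.1.** $Y_{\mathcal N}$ is independent of $Z$.

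**Assumption 2.2.** Given $Z$, the rows $Y_1,\dots,Y_n$ are independent, and the distribution of $Y_u$ depends on $Z$ only through $Z_u$.

Assumption 2.1 is the standard invariance assumption behind maxT. Assumption 2.2 concerns the units and says nothing about dependence between columns. Both are made throughout, unless stated otherwise. They cover the following designs.

* *Randomized experiments* without interference. The potential outcomes may be fixed numbers, and $\mathcal H_i$ states that treatment does not affect outcome $i$.
* *Case-control studies* with independent random samples, listed in random order. The true hypotheses must have the same joint distribution in both groups. The $Z^k$ are random permutations of $Z$.
* *Sign-flipping.* Let $X_1,\dots,X_n$ be independent, with $X_{u,\mathcal N}$ and $-X_{u,\mathcal N}$ equal in distribution. Draw uniform signs $Z_u$ and put $Y_u=Z_uX_u$. Then the $Z^k_uY_u$ are the randomly sign-flipped observations.

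### 2.2 Scores and learners

A tuning choice $\theta\in\Theta$ determines a *score* $S_\theta(\mathcal I,z)\in[-\infty,\infty]$ for every $\mathcal I\subseteq[m]$ and label vector $z$. The score must depend on the outcomes only through $Y_{\mathcal I}$, and must be nondecreasing in $\mathcal I$.

For example, maxT uses
$$S_\theta(\mathcal I,z)=\max_{i\in\mathcal I}T_{\theta,i}(z),\tag{1}$$
where $T_{\theta,i}(z)$ is computed from column $i$ and labels $z$. Here $\theta$ may encode weights, transformations or a region of interest. Sums of nonnegative statistics and maximal cluster sizes are also scores. Maxima and suprema over the empty set are $-\infty$.

A *learner* is any map that takes a set $A$ of units with their labelled data $(Z_u,Y_u)_{u\in A}$ and returns an element $L(A)\in\Theta$. It sees all $m$ columns.

### 2.3 Rejection sets and FDP

For fixed real-valued statistics $T_i$, let
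$$\mathcal R(t,z)=\{i:T_i(z)>t\},\qquad R(t,z)=|\mathcal R(t,z)|.$$
We write $R(t)=R(t,Z)$, $V(t)=|\mathcal N\cap\mathcal R(t,Z)|$ and $FDP(t)=V(t)/(R(t)\vee1)$.

A *shape* is a nonincreasing, right-continuous function $B:\mathbb R\to\{0,\dots,m\}$. Its score is
$$S_B(\mathcal I,z)=\sup\{t:|\mathcal I\cap\mathcal R(t,z)|>B(t)\}.\tag{2}$$
By right-continuity, $S_B(\mathcal N,Z)\le q$ if and only if $V(t)\le B(t)$ for all $t\ge q$.

For $\gamma\in[0,1)$, the single-step threshold $q_H$ of Hemerik (2025) is the $(\lfloor\alpha w\rfloor+1)$-th largest of
$$\tau_k=\sup\{t:R(t,Z^k)>\gamma R(t)\},\qquad k=1,\dots,w.\tag{3}$$
It thus uses the data-dependent shape $\lfloor\gamma R(\cdot)\rfloor$.

## 3 Learning from the fixed units

### 3.1 Single-step procedure

For $k=2,\dots,w$, train the learner on the units that keep their label:
$$A_k=\{u:Z^k_u=Z_u\},\qquad\theta_k=L(A_k).$$
Fix integers $1\le e\le w-1$ and $0\le\ell\le w-2$. The default is $e=\lfloor\alpha w\rfloor$ and $\ell=0$. Define
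$$s(\mathcal I)=\text{the }(\ell+1)\text{-th smallest of }S_{\theta_k}(\mathcal I,Z),\quad k=2,\dots,w,$$
$$q(\mathcal I)=\text{the }e\text{-th largest of }S_{\theta_k}(\mathcal I,Z^k),\quad k=2,\dots,w.$$
All scores are computed from all $n$ units. Both $s$ and $q$ are nondecreasing in $\mathcal I$. The single-step threshold is $q=q([m])$.

The intuition is as follows. A learner may fit the noise in $A_k$, but $Z$ and $Z^k$ coincide there, so this helps both equally. Taking the least favourable $\theta_k$ for the observed labels makes the $w-1$ comparisons compatible. A positive $\ell$ allows $\ell$ poor fits to be ignored.

**Theorem 3.1.** *For every learner and every family of scores, the following hold.*

*(a) We have*
$$\mathbb P\{s(\mathcal N)>q(\mathcal N)\}\le\frac{e+\ell+\sqrt{2(e-1)\ell}}{w}.\tag{4}$$
*For the default choice, the right-hand side is at most $\alpha$.*

*(b) With probability at least $1-(2\ell+1)/w$, more than $\ell$ indices $k\ge2$ satisfy $S_{\theta_k}(\mathcal N,Z)\le S_{\theta_k}(\mathcal N,Z^k)$.*

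In the rest of this section, let the right-hand side of (4) be at most $\alpha$. Then $\mathcal E=\{s(\mathcal N)\le q(\mathcal N)\}$ has probability at least $1-\alpha$.

Under $\mathcal E$, every $i\in\mathcal N$ has $s(\{i\})\le q$. Rejecting the hypotheses with $s(\{i\})>q$ therefore controls the FWER. Under the same event, simultaneously for all $\mathcal S\subseteq[m]$,
$$|\mathcal S\cap\mathcal N|\le\max\{|\mathcal I|:\mathcal I\subseteq\mathcal S,\ s(\mathcal I)\le q\}.$$

**Remark 3.1.** Part (b) never compares scores with different $\theta_k$. It is useful when these are not on a common scale, at the price of a factor of at most two in the level.

**Remark 3.2.** The training sets cannot be enlarged in Theorem 3.1. Suppose each contains one unit outside $A_k$. Let the learned score equal 1 if $z$ matches $Z$ on the training set, and 0 otherwise. Then $s(\mathcal N)=1$ and $q(\mathcal N)=0$.

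### 3.2 Sequential method

Put $\mathcal I_0=[m]$ and
$$\mathcal I_{j+1}=\{i\in\mathcal I_j:s(\{i\})\le q(\mathcal I_j)\}.$$
Under $\mathcal E$, monotonicity and induction give $\mathcal N\subseteq\mathcal I_j$ for all $j$. Hence we may reject all hypotheses outside the limit $\mathcal I_{\lim}$, and replace $q$ by $q(\mathcal I_{\lim})$ in the confidence statements of this section. No refitting is needed. For a constant learner and score (1), this is sequential maxT.

### 3.3 Multi-resolution FDX control

Let the learner return shapes $B_2,\dots,B_w$, and use score (2). Let $\bar B(t)$ be the $(\ell+1)$-th largest of the $B_k(t)$, and put
$$\hat q(\gamma)=q\vee\sup\{t:\bar B(t)\wedge R(t)>\gamma R(t)\}.$$
Under $\mathcal E$, at least $\ell+1$ of the shapes bound $V$ on $[q,\infty)$. This gives the following.

**Corollary 3.2.** *With probability at least $1-\alpha$, $V(t)\le\bar B(t)$ for all $t\ge q$. Consequently,*
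$$\mathbb P\{\forall\gamma\in[0,1)\ \ \forall t\ge\hat q(\gamma):\ FDP(t)\le\gamma\}\ge1-\alpha.$$

A natural learner predicts the curve $\gamma R(\cdot)$ from $A_k$. The next result relates the power to the accuracy of that prediction.

**Proposition 3.3.** *Use the default $e$ and $\ell$. Compute $q_H$ with some $\gamma'\le\gamma$ in place of $\gamma$, and suppose $R(q_H)>0$. Let $\bar t=\max_{k\ge2}\max_iT_i(Z^k)$. Suppose that for every $k$,*
$$B_k(t)\le\gamma R(t)\ \text{ for }t\ge q_H,\qquad B_k(t)\ge\lfloor\gamma'R(t)\rfloor\ \text{ for }q_H\le t<\bar t.$$
*Then $\hat q(\gamma)\le q_H$.*

## 4 Learning from almost all units

Some tuning choices cannot be learned from half of the units. By Remark 3.2, a different construction is then needed.

Suppose that $Z$ is uniform on $\{-1,1\}^n$, as for sign-flipping and matched pairs. Let $\Theta$ be a product of $D$ subsets of $\mathbb R$, and fix $f\in(1/2,1)$. Independently of everything else, draw $K$ independent training sets, each containing every unit independently with probability $f$. Let $\hat\Theta$ consist of all $\theta\in\Theta$ that lie, in each coordinate, between the smallest and the largest of the $K$ learned values.

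Write $q_\theta$ for the $e$-th largest of $S_\theta([m],Z^k)$, $k\ge2$. This is the classical threshold for a prespecified $\theta$.

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $K>2\delta^{-f/(1-f)}\log(1/\delta)$. For every learner, with probability at least $1-e/w-2D\delta$ there is a $\theta\in\hat\Theta$ with $S_\theta(\mathcal N,Z)\le q_\theta$.*

Thus we may report every conclusion that the classical method reaches for all $\theta\in\hat\Theta$. The required $K$ does not depend on $n$ or on the learner.

**Remark 4.1.** This yields a version of Hemerik's theorem without conditional invariance. Let $\theta$ be the $m$ ordered test statistics of the training set, with shape $\lfloor\gamma|\{d:\theta_d>t\}|\rfloor$. Let $R^-(t)$ and $R^+(t)$ be the smallest and largest numbers of statistics above $t$ among the $K$ training sets. Every $\theta\in\hat\Theta$ then has a shape between $\lfloor\gamma R^-\rfloor$ and $\lfloor\gamma R^+\rfloor$.

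Let $q^-$ be the $e$-th largest of $\tau_2,\dots,\tau_w$, computed from (3) with $R^-(t)$ in place of $R(t)$. It follows that
$$\mathbb P\{\forall t\ge q^-:V(t)\le\gamma R^+(t)\}\ge1-e/w-2m\delta.$$

## 5 Power

### 5.1 Comparison with an oracle

We first compare the method of Section 3 with an oracle that knows a good score $S^\circ$ in advance and spends all units on testing.

**Theorem 5.1.** *Let $\ell<e$ and $\eta\ge0$. Suppose that with probability at least $1-\epsilon$, $S^\circ-\eta\le S_{\theta_2}\le S^\circ+\eta$ for all $(\mathcal I,z)$. Let $q^\circ(\mathcal I)$ be the $(e-\ell)$-th largest of $S^\circ(\mathcal I,Z^k)$, $k\ge2$. Then with probability at least $1-(w-1)\epsilon/(\ell+1)$, for all $\mathcal I$,*
$$s(\mathcal I)\ge S^\circ(\mathcal I,Z)-\eta,\qquad q(\mathcal I)\le q^\circ(\mathcal I)+\eta.$$

For fixed $w$ and $\ell=0$, a consistent learner therefore makes every rejection that the oracle makes with a margin of $2\eta$, with probability tending to one. The level is the same for both.

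For large $w$ and small $\delta$, one can take $\ell=\lfloor\delta w\rfloor$ and $e=\lfloor(\alpha-\delta-\sqrt{2\alpha\delta})w\rfloor$. The comparison then fails with probability at most $\epsilon/\delta$, and the oracle has nominal level at least $\alpha-2\delta-\sqrt{2\alpha\delta}-1/w$. Validity never depends on the accuracy of the learner.

### 5.2 Optimality and competitors

Consider sign-flipping with $M$ pairs of columns, each consisting of a *marker* and a *target*. One pair $J$ is drawn uniformly. Given $J$, all entries of $X$ are independent and normal with variance 1. Their mean is $\sqrt{2r\log(M)/n}$ for marker $J$, $\mu/\sqrt n$ for target $J$, and 0 elsewhere. Thus a strong effect indicates where to look for a weak one.

Hypothesis $\mathcal H_i$ states that column $i$ is invariant under sign-flipping. Fix $r,\mu>0$ and $\gamma\in[0,1/2)$, and let $n,M\to\infty$ at any rates. Let $\Pi$ be the probability that a method rejects exactly the two false hypotheses. Write $\pi(x)=\Phi(x-\Phi^{-1}(1-\alpha))$ for the power of a single one-sided $z$-test.

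We call a method a *split method* if, for some $n_0<n$ and every value of the first $n_0$ rows, it controls the FDX for the remaining rows whenever these satisfy Assumption 2.1. It may use the first rows in any way, including inside its test statistics.

**Theorem 5.2.** *In this model the following hold.*

*(a) Every method that controls the FDX for independent normal columns has $\Pi\le\pi(\mu)$. If $r<1$, it has $\limsup\Pi\le\alpha$.*

*(b) Let $\epsilon>0$. If $r>1$, there is a level-$\alpha$ method from Section 4 with $\liminf\Pi\ge\pi(\mu)-\epsilon$. If $r>2$, there is also such a method from Section 3.*

*(c) If $r>1$, every split method has $\limsup\Pi\le\pi(\mu\sqrt{1-1/r})$.*

*(d) For every $r$, every method that controls the FDX under Assumption 2.1 alone has $\limsup\Pi\le\alpha$.*

For $\alpha=0.05$, $\mu=2.5$ and $r=2$, the limits in (b), (c) and (d) are about 0.80, 0.55 and 0.05.

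Part (d) covers every permutation closed testing procedure whose local test for $\mathcal I$ uses only $Y_{\mathcal I}$, even if it refits a learner for each permutation. Parts (a) and (b) show that, in this model, validity under arbitrary dependence between columns costs nothing.

## 6 Necessity of an additional assumption

We now return to the question of Hemerik (2025).

**Proposition 6.1.** *Let $\gamma,\epsilon\in(0,1)$. There exist $m$, a vector $\nu$ and a correlation matrix $\Sigma$ with the following property. For independent rows $X_u\sim N(\nu/\sqrt n,\Sigma)$, sign-flipping and absolute $t$-statistics,*
$$\liminf_{n\to\infty}\mathbb P\{FDP(q_H)\ge1-\epsilon\}\ge1-\epsilon.$$

These data satisfy Assumptions 2.1 and 2.2. There is no conflict with Hemerik's asymptotic result, which requires the statistics of the false hypotheses to diverge. The example has a very large $m$, and does not imply that his method fails on typical data.

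One might hope to repair the method while keeping its input and the rejections of maxT. The next result shows that such a repair cannot improve on the augmentation of van der Laan et al. (2004).

**Proposition 6.2.** *Let $w\ge3$. Consider a method that computes a rejection threshold from the matrix $(T_i(Z^k))_{k,i}$ alone, ignoring the order of rows $2,\dots,w$. Suppose it controls the FDX whenever the rows of the submatrix indexed by $\mathcal N$ are exchangeable, and always rejects what single-step maxT rejects. Then, for every matrix with distinct entries, it makes at most $R_{\max}/(1-\gamma)$ rejections, where $R_{\max}$ is the number made by sequential maxT.*

This is related to Goeman et al. (2021), but does not need their monotonicity condition, which Hemerik's method violates.

## 7 Discussion

Invariance alone severely limits what can be learned from the false hypotheses. Earlier work overcame this by restricting the dependence between variables, which is rarely under the researcher's control. Independence between units is enough, and it can often be secured by design. Under it, any tuning of a permutation method may be learned from the same data.

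Some limitations remain. An unstable learner gives a valid but conservative method, so the new procedure does not uniformly improve on fixed tuning or on Hemerik's method. For $f$ close to 1, Theorem 4.1 needs many refits and is mainly of theoretical interest. This paper contains no simulations, and the choice of learners for small samples deserves empirical study.

## Appendix A. Proofs of results

### A.1 Proof of Theorem 3.1

*Overview of the proof.* We construct the data that would have been observed under each $Z^h$. We then bound the number of indices $h$ for which the method would have failed. By symmetry, this bounds the probability that it fails for $h=1$.

*Step 1: a table of outcomes.* Let $P_{u,z}$ be the distribution of $Y_u$ given $Z_u=z$, for labels $z$ of positive probability. By Assumption 2.1, its $\mathcal N$-marginal does not depend on $z$.

Independently for each $u$, draw $Y_{u,\mathcal N}$ from this marginal. For each $z$, complete it to a vector $Y_u(z)$ using the conditional distribution under $P_{u,z}$. Call the resulting table $\mathbf Y$, and draw $Z^1,\dots,Z^w$ independently of it.

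By Assumption 2.2, setting $Y_u=Y_u(Z^1_u)$ reproduces the joint distribution of the data and all labels. We may therefore work in this construction and condition on $\mathbf Y$. The matrix $Y_{\mathcal N}$ is then fixed.

*Step 2: symmetry.* For $h\ne k$, let $\theta_{hk}$ be the output of the learner on the set $\{u:Z^h_u=Z^k_u\}$ with data $(Z^h_u,Y_u(Z^h_u))$. These data do not change when $h$ and $k$ are interchanged, so $\theta_{hk}=\theta_{kh}$.

Put $\sigma_{hk}=S_{\theta_{hk}}(\mathcal N,Z^h)$. Then
$$\sigma_{1k}=S_{\theta_k}(\mathcal N,Z),\qquad\sigma_{k1}=S_{\theta_k}(\mathcal N,Z^k).$$
Let $q_h$ be the $e$-th largest of $(\sigma_{kh})_{k\ne h}$. Call $h$ *exceptional* if at most $\ell$ indices $k\ne h$ satisfy $\sigma_{hk}\le q_h$. Index 1 is exceptional precisely when $s(\mathcal N)>q(\mathcal N)$.

The $Z^h$ are exchangeable and the definitions treat them symmetrically. Hence index 1 is exceptional with probability $\mathbb E(N)/w$, where $N$ is the number of exceptional indices.

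*Step 3: counting.* Put $b=e-1$. If $N\le b+\ell$, the required bound on $N$ holds. So let $N=b+\ell+v$ with $v\ge1$. Renumber the exceptional indices as $1,\dots,N$, with $q_1\le\dots\le q_N$.

For $x<y$, either $\sigma_{yx}\le q_y$, or $\sigma_{yx}>q_y\ge q_x$. Charge the pair to $y$ in the first case and to $x$ in the second. Each $y$ receives at most $\ell$ charges of the first kind, since it is exceptional. Each $x$ receives at most $b$ of the second kind, by the definition of $q_x$.

Counting the pairs with $x\le N-b$ and $y>\ell$ gives
$$\binom N2-\binom b2-\binom\ell2\le b(N-b)+\ell(N-\ell).$$
This simplifies to $v(v-1)\le2b\ell$. Thus $v\le1+\sqrt{2b\ell}$ and $N\le e+\ell+\sqrt{2b\ell}$, which proves (a).

*Step 4: part (b).* Now call $h$ exceptional if $\sigma_{hk}\le\sigma_{kh}$ for at most $\ell$ indices $k\ne h$. In every pair, this inequality holds for at least one member. Hence $\binom N2\le\ell N$, so $N\le2\ell+1$. Conclude as in Step 2. ∎

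### A.2 Proof of Proposition 3.3

At most $e$ of $\tau_1,\dots,\tau_w$ exceed $q_H$. One of them is $\tau_1=\max_iT_i(Z)$, because $R(q_H)>0$. So all but at most $e-1$ of the indices $k\ge2$ satisfy
$$R(t,Z^k)\le\lfloor\gamma'R(t)\rfloor\quad\text{for all }t\ge q_H.$$
Also $R(t,Z^k)=0$ for $t\ge\bar t$. The lower bound on $B_k$ thus gives $S_{B_k}([m],Z^k)\le q_H$ for these $k$, so $q\le q_H$. The upper bound gives $\bar B\le\gamma R$ on $[q_H,\infty)$. Hence $\hat q(\gamma)\le q_H$. ∎

### A.3 Proof of Theorem 4.1

We use the reverse hypercontractive inequality of Borell (1982), in the form of Mossel et al. (2006, Corollary 3.3). Let $Z$ be uniform on $\{-1,1\}^n$, and obtain $Z'$ by flipping each sign independently with probability $(1-\rho)/2$, where $0<\rho<1$. Then, for nonnegative $\varphi$ and $\psi$,
$$\mathbb E\{\varphi(Z)\psi(Z')\}\ge\big\{\mathbb E\varphi(Z)^{1-\rho}\ \mathbb E\psi(Z)^{1-\rho}\big\}^{1/(1-\rho)}.\tag{5}$$

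Condition on the table $\mathbf Y$ of Section A.1 and fix one coordinate of the learner. Let $H(A,z)$ be its value on training set $A$ when the labels are $z$. Let $H^-$ and $H^+$ be the smallest and largest of the $K$ learned values.

*Step 1.* We claim that no $c$ satisfies both $\mathbb P(H^+\le c)\ge\delta$ and $\mathbb P(H^->c)\ge\delta$.

Suppose that $c$ does. Put $p(z)=\mathbb P_A\{H(A,z)\le c\}$. The two probabilities equal $\mathbb Ep(Z)^K$ and $\mathbb E\{1-p(Z)\}^K$. By scaling down, we obtain functions $0\le\varphi\le p^K$ and $0\le\psi\le(1-p)^K$ with mean exactly $\delta$.

Draw a training set $A$, and let $Z'$ equal $Z$ on $A$ and $-Z$ elsewhere. Then $(A,Z')$ has the same distribution as $(A,Z)$, and $H(A,Z)=H(A,Z')$. Splitting according to whether this common value exceeds $c$, and using $\varphi,\psi\le1$, gives
$$\mathbb E\{\varphi(Z)\psi(Z')\}\le\mathbb E\{\varphi(1-p)\}+\mathbb E\{\psi p\}.$$
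Where $\varphi>0$, we have $1-p\le\log(1/p)\le K^{-1}\log(1/\varphi)$. By concavity of $x\log(1/x)$, the first term on the right is at most $K^{-1}\delta\log(1/\delta)$. The same holds for the second.

On the other hand, apply (5) with $\rho=2f-1$. Since $\varphi^{1-\rho}\ge\varphi$ and $\psi^{1-\rho}\ge\psi$, the left-hand side is at least $\delta^{1/(1-f)}$. Together these bounds give $K\le2\delta^{-f/(1-f)}\log(1/\delta)$, a contradiction.

*Step 2.* Given $\mathbf Y$, $H$ takes finitely many values. Let $c^*$ be the smallest one with $\mathbb P(H^+\le c^*)\ge\delta$. Then $\mathbb P(H^+<c^*)<\delta$, and $\mathbb P(H^->c^*)<\delta$ by Step 1.

Doing this for every coordinate yields a $\theta^*\in\Theta$ that depends only on $\mathbf Y$ and satisfies $\mathbb P(\theta^*\notin\hat\Theta)\le2D\delta$. Given $\mathbf Y$, the scores $S_{\theta^*}(\mathcal N,Z^k)$, $k=1,\dots,w$, are exchangeable. With monotonicity in $\mathcal I$, this gives $\mathbb P\{S_{\theta^*}(\mathcal N,Z)>q_{\theta^*}\}\le e/w$. A union bound finishes the proof. ∎

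### A.4 Proof of Theorem 5.1

Call $k$ good if $S^\circ-\eta\le S_{\theta_k}\le S^\circ+\eta$. Each $k\ge2$ is good with probability at least $1-\epsilon$. By Markov's inequality, with the stated probability at most $\ell$ indices are not good.

One of the $\ell+1$ smallest observed scores then has a good index, which gives the bound on $s$. At least $e-\ell$ of the $e$ largest resampled scores have a good index, which gives the bound on $q$. ∎

### A.5 Proof of Theorem 5.2

Let $\mathcal D$ be the event that the rejected set is one of the $M$ pairs, so that $\Pi\le\mathbb P(\mathcal D)$. If all target hypotheses are true, $\mathcal D$ implies $FDP\ge1/2>\gamma$.

*Step 1: a bound in total variation.* Let $O$ consist of either all marker columns or the first $n_0$ rows. Its likelihood for $J$ is determined by $M$ independent normal statistics with variance 1. The $J$-th has mean $\Delta$ and the others have mean 0, where respectively
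$$\Delta^2=2r\log M\quad\text{or}\quad\Delta^2=(n_0/n)(2r\log M+\mu^2).$$
Put $\omega_j=\mathbb P(J=j\mid O)$. Then $\mathbb E\max_j\omega_j$ is the probability that the $J$-th statistic is the largest. It tends to 0 if
$$\limsup\Delta^2/(2\log M)<1.\tag{6}$$

Given $O$, consider the target entries outside $O$. Their density with respect to independent standard normals is $\sum_j\omega_j\exp(\mu'\xi_j-\mu'^2/2)$, where $\mu'\le\mu$ and the $\xi_j$ are the standardized column sums. Under the standard normal distribution, this density has variance at most $\{\exp(\mu^2)-1\}\max_j\omega_j$. So under (6), the total variation distance between the two distributions tends to 0 in expectation.

*Step 2: part (a).* Given $J$, the event $\mathcal D$ has probability at most $\alpha$ when $\mu$ is replaced by 0. The Neyman–Pearson lemma gives $\Pi\le\pi(\mu)$.

If $r<1$, apply Step 1 with $O$ the marker columns. The models with and without the target effect then have vanishing total variation distance, so $\Pi\le\alpha+o(1)$.

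*Step 3: parts (c) and (d).* Pass to a subsequence along which $n_0/n\to\beta$. If $\beta r\ge1$, apply the Neyman–Pearson argument conditionally on $J$ and the first $n_0$ rows. This gives
$$\limsup\Pi\le\pi(\mu\sqrt{1-\beta})\le\pi(\mu\sqrt{1-1/r}).$$

If $\beta r<1$, let $O$ be the first $n_0$ rows, so that (6) holds. Given $O$, define a distribution $Q$ for the remaining rows. Draw their targets as independent standard normals. Then draw their markers from the conditional distribution, in the model, given $O$ and these targets.

Under $Q$ the targets are jointly invariant, and every marker has a positive mean. So Assumption 2.1 holds with $\mathcal N$ the set of targets, and $Q(\mathcal D)\le\alpha$. The total variation distance between $Q$ and the model given $O$ equals that between their target marginals. Step 1 thus gives $\limsup\Pi\le\alpha=\pi(0)$.

This proves (c). Part (d) is the case $n_0=0$.

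*Step 4: part (b).* Let $\Theta=[M]$, and let the learner return the marker with the largest sum of $X$ over the training set. If this set contains a fraction $f+o_P(1)$ of the units and $fr>1$, the learner returns $J$ with probability tending to one.

Put $U_i(z)=n^{-1/2}\sum_uz_uY_{ui}$. In (1), let $T_{j,i}$ equal $U_i$ for target $j$, $U_i-\sqrt{\log M}$ for marker $j$, and $-\infty$ otherwise.

For $r>2$, use the default single-step FWER method of Section 3, for which $f=1/2$. For $r>1$, use Section 4 with $f>\max(1/2,1/r)$, a small $\delta$, a fixed admissible $K$ and $e=\lfloor(\alpha-2\delta)w\rfloor$. There, reject $\mathcal H_i$ if $T_{\theta,i}(Z)>q_\theta$ for all $\theta\in\hat\Theta$. Both methods control the FWER at level $\alpha$.

Fix $w$. With probability tending to one, all fits equal $J$. For $h\ne k$ we have $n^{-1}\sum_uZ^h_uZ^k_u\to0$ in probability. Hence the observed statistic of marker $J$ tends to $+\infty$ and its resampled statistics tend to $-\infty$. The statistics of target $J$ converge jointly to $(\mu+\xi_1,\xi_2,\dots,\xi_w)$, with independent standard normal $\xi_k$. Thus
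$$\Pi\to\mathbb P(\mu+\xi_1>\text{the }e\text{-th largest of }\xi_2,\dots,\xi_w).$$
This exceeds $\pi(\mu)-\epsilon$ for small $\delta$ and large $w$. ∎

### A.6 Proof of Proposition 6.1

*Overview of the proof.* We arrange the hypotheses in levels of rapidly increasing size. Usually, the false hypotheses of a level have larger statistics than its true ones, and the method passes that level. It stops at the first level where this order is reversed, just after rejecting many true hypotheses.

*Step 1: construction.* Write $\bar\Phi=1-\Phi$. Take $c\ge1$, $\kappa=\lceil c/\bar\Phi(c)\rceil$ and $a\ge4c$. For $j=1,\dots,\kappa$, put $a_j=a+10c(\kappa-j)$. Level $j$ has three groups of columns, whose noise is built from independent standard normals $W_j$, $\zeta_{jl}$ and $\zeta'_{jl}$:

* $\mathcal B_j$ has $\lceil\exp\{(\sqrt2a_j-c)^2/2\}\rceil$ columns, with noise $(W_j+\zeta_{jl})/\sqrt2$ and $\nu_i=0$;
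* $\mathcal G_j$ has $\lceil\exp(a_j^2/2)\rceil$ columns, with noise $\zeta'_{jl}$ and $\nu_i=0$;
* $\mathcal C_j$ has one column, with noise $-W_j$ and $\nu_i=a_j+c$.

Order the groups as $\mathcal B_1,\mathcal G_1,\mathcal C_1,\mathcal B_2,\dots$, and fix an integer $\Lambda\ge\max(1/\gamma,1/\epsilon)$. In each group after the first, replace every column by identical copies. The number of copies is $\Lambda$ times the total number of columns in all preceding groups, copies included.

As $n\to\infty$, the $w$ vectors of statistics converge jointly to $(|\nu+\xi^1|,|\xi^2|,\dots,|\xi^w|)$, with independent $\xi^k\sim N(0,\Sigma)$. The value $FDP(q_H)$ depends only on the ordering of the statistics, and the limit almost surely has no ties except between copies. It therefore suffices to study the limit. Let $W^k_j$ be the version of $W_j$ in $\xi^k$.

*Step 2: an event of high probability.* For $\eta\in(0,1)$, consider these conditions.

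1. Some $W^1_j$ exceeds $c$, and $|W^1_j-c|>3\eta$ for all $j$.
2. $|W^k_j|<2c$ for all $j$ and $k$.
3. $(|W^k_j|-c)/\sqrt2+\eta<c-W^1_j$ for all $j$ and $k\ge2$.
4. For all $j$ and $k$, the largest statistic in $\mathcal B_j$ is within $\eta$ of $a_j+(|W^k_j|-c)/\sqrt2$, and the largest in $\mathcal G_j$ is below $a_j+\eta$.
5. The numbers $N^k_j$ of distinct columns of $\mathcal G_j$ with a statistic above $a_j-\eta$ satisfy $N^k_j>\gamma(N^1_j+1)$ for all $j$ and $k$.

With $\eta=0$, conditions 1–3 fail with probability at most
$$\exp(-c)+2w\kappa\bar\Phi(2c)+2w\kappa\bar\Phi\Big(\frac{1+2^{-1/2}}{\sqrt{3/2}}\,c\Big).$$
The last ratio exceeds 1, so this tends to 0 as $c\to\infty$. Choose $c$, and then $\eta>0$, such that conditions 1–3 fail with probability below $\epsilon/2$.

Next let $a\to\infty$. The largest and smallest of $N$ independent standard normals equal $\pm\sqrt{2\log N}+o_P(1)$, so the probability of condition 4 tends to one. For each $j$, the $N^k_j$ are binomial with a common mean that tends to infinity, so the same holds for condition 5. For large $a$, all five conditions therefore hold with probability at least $1-\epsilon$.

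Assume that they hold, and let $j^*$ be the first $j$ with $W^1_j>c$. The observed statistic of $\mathcal C_j$ is $a_j+c-W^1_j$. The following statistics all lie below $a_{j^*}-\eta$: those at levels beyond $j^*$, the resampled ones of every $\mathcal C_j$, and the observed one of $\mathcal C_{j^*}$.

*Step 3: locating $q_H$.* Let $k\ge2$ and $t\ge a_{j^*}+\eta$. By conditions 3 and 4, the columns counted by $R(t,Z^k)$ belong to groups $\mathcal B_j$ or $\mathcal G_j$ with $j<j^*$. If there are any, take the largest such $j$. By conditions 1, 3 and 4, the observed statistic of $\mathcal C_j$ also exceeds $t$. Hence $R(t)\ge\Lambda R(t,Z^k)$. This shows that $\tau_k\le a_{j^*}+\eta$.

Now take $t=a_{j^*}-\eta$, and let $g$ be the number of copies per column in $\mathcal G_{j^*}$. By condition 5,
$$R(t,Z^k)\ge gN^k_{j^*}>\gamma g(N^1_{j^*}+1)\ge\gamma R(t).$$
Hence $\tau_k\ge a_{j^*}-\eta$.

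The largest observed statistic in $\mathcal B_{j^*}$ exceeds $a_{j^*}+3\eta/\sqrt2-\eta>a_{j^*}+\eta$. Thus $\tau_1$ is the largest of the $\tau_k$. Since $\lfloor\alpha w\rfloor\ge1$, it follows that $|q_H-a_{j^*}|\le\eta$.

*Step 4: the FDP.* The method rejects all copies of some column in $\mathcal B_{j^*}$, and these hypotheses are true. Every false hypothesis that it rejects belongs to a preceding group. Therefore $FDP(q_H)\ge\Lambda/(\Lambda+1)\ge1-\epsilon$. ∎

### A.7 Proof of Proposition 6.2

Suppose that for some matrix with distinct entries, the method makes more than $R_{\max}/(1-\gamma)$ rejections. Let $\mathcal I$ index the hypotheses that sequential maxT does not reject. Then $|\mathcal I|>\gamma m$, and a fraction greater than $\gamma$ of the method's rejections lies in $\mathcal I$.

Put $e=\lfloor\alpha w\rfloor$. Since sequential maxT stopped at $\mathcal I$, the $e$ rows with the largest maxima over $\mathcal I$ do not include row 1.

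Define a random matrix by permuting the rows uniformly. Unless the original first row comes first, overwrite the columns outside $\mathcal I$ with numbers below all other entries, placing the smallest of each column in the first row. The rows of the $\mathcal I$-submatrix are exchangeable and no other column is, so $\mathcal N=\mathcal I$.

If the original first row comes first, then $FDP>\gamma$. If one of the $e$ rows above comes first, single-step maxT rejects something, and hence so does the method. The columns in $\mathcal I$ then have the largest observed statistics, so $FDP\ge|\mathcal I|/m>\gamma$. Thus $\mathbb P(FDP>\gamma)\ge(e+1)/w>\alpha$, a contradiction. ∎
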